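# Recovering the input nonlinearity in first order chaotic systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memoryless nonlinearity drives a stable first order subsystem with a positive Lyapunov exponent, and the output is measured with noise. Both nonlinearities are unknown, odd and smooth. The input one is bi-Lipschitz and has smoothness $s\ge1$, the dynamic one has nondegenerate critical points, and the input is i.i.d. with a density bounded above and below on an interval. Errors are measured up to a scale factor and outside an arbitrarily small set of inputs. For sub-Gaussian noise, one algorithm attains every rate $n^{-r}$ with $r<s/(1+\nu s)$, where $\nu\in(0,1)$ is the order at which negative moments of the incremental gain stop decaying. This is always faster than $n^{-1/2}$. If the noise density has bounded variation, no algorithm has a local minimax exponent above $s/(1+\min(\nu,1/2)s)$. The exponent is thus exact for $\nu\le1/2$. For $\nu>1/2$, the latter limit is approached as bounded noise becomes weak.**

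***Index Terms*—System identification, nonparametric identification, chaos, minimax rate, shadowing.**

## I. Introduction

Greblicki [1] considered a memoryless nonlinearity $m$ followed by a subsystem with a state dependent transition matrix. He recovered $m$, up to a constant factor, with the kernel estimate known from Hammerstein systems [2], [3], and gave the rate $n^{-2/5}$ for twice differentiable $m$. For smoothness $s$, the corresponding rate is $n^{-s/(2s+1)}$. Under Gaussian noise it is optimal even for a memoryless system [4], and it reappears when nonlinear dynamics is learned from an observed state with process noise [5].

The stability condition of [1] bounds the transition matrix but not its derivative. It therefore admits chaos, which no stable Hammerstein system exhibits. We ask what chaos does to the accuracy of identification. It amplifies modelling errors, but it also hides the state and lets a wrong model shadow the trajectories of the true one.

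For the first order systems specified below, we show that the shape of $m$ can be recovered faster than $n^{-1/2}$. The information comes from rare events. An error of size $\delta$ shows when the input happens to synchronize all trajectories to within $\delta$, which has probability about $\delta^\nu$. Under weak noise it also shows when the state passes a fold, which has probability about $\delta^{1/2}$. At other times shadowing conceals it. Weak chaos thus gives the best exponents.

For noisy observations of chaotic systems, consistency of parametric estimates is proved in [6], and parameter accuracy is examined numerically in [7]. That folds carry the information about a parameter is an idea of Hung [8]. Power laws for shadowing were found in [9], [10], and the role of moment Lyapunov exponents in the motion of two nearby points is established in [11], [12]. Exponents of the form $s/(1+\nu s)$ are known for regression with irregular noise [13], whereas our noise may be Gaussian. We know of no earlier nonparametric rate of this kind for a chaotic system. Our algorithm combines pairwise tests on nets [14] with set membership bounds [15].

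## II. Identification problem and algorithm

The system is that of [1, Example 1], written as
$$X_{i+1}=F(X_i)+m(U_i),\qquad Y_i=X_i+Z_i,\qquad X_0=0, \tag{1}$$
with $F(x)=a(x)x$. We observe $(U_0,Y_0),\dots,(U_n,Y_n)$. The sequences $\{U_i\}$ and $\{Z_i\}$ are i.i.d. and mutually independent.

Fix $s\ge1$, $0<\gamma<1$, $M\ge2$, and put $R=(M+1)/(1-\gamma)$. The input takes values in $[-1,1]$, where its density lies between $1/M$ and $M$. A function has *smoothness* $s$ if its derivatives of orders $1,\dots,\ell=\lceil s\rceil-1$ are bounded by $M$ and the $\ell$th one is Hölder with exponent $s-\ell$ and constant $M$. The set $\Theta$ of *models* consists of the pairs $(F,m)$ such that

- $F$ is odd and has smoothness $\max(s,2)$ on $[-R,R]$, and $|F(x)|\le\gamma|x|$;
- $m$ is odd and has smoothness $s$ on $[-1,1]$, and all its difference quotients lie in $[1/M,M]$.

We work near a model $(F,m_0)$ whose $m_0$ meets these bounds with a constant smaller than $M$. Put $\omega=m_0(1)$, $O_1=(-\omega,\omega)$ and $O_{j+1}=F(O_j)+O_1$. These open intervals increase, and the closure $I$ of their union is the state space. We assume that
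$$F\in C^2\quad\text{and}\quad |F'|+|F''|>0\ \text{ on } I. \tag{2}$$
The incremental gain over $N$ steps is $\Pi_N=\prod_{i=1}^N|F'(X_i)|$. For the system $(F,m_0)$, we assume chaos:
$$\lambda=\lim_{N\to\infty}N^{-1}E\log\Pi_N>0. \tag{3}$$
These restrictions are in force everywhere below. With $E_x$ referring to $X_0=x$, let
$$\Gamma_N(q)=\sup_{x\in I}E_x\Pi_N^{-q},\qquad \Lambda(q)=\lim_{N\to\infty}N^{-1}\log\Gamma_N(q).$$
By Lemma 1 in the Appendix, $\Lambda$ has exactly one zero in $(0,1)$. We denote it by $\nu$.

Let $\mathrm{err}_p(\tilde m,m)$ be the infimum of those $\delta$ for which some real $\alpha$ gives $|\alpha\tilde m(u)-m(u)|\le\delta$ outside a set of Lebesgue measure at most $p$. Let $\mathcal M_\tau$ consist of all admissible $m$ with $m(1)=\omega$ and $\sup|m-m_0|\le\tau$. An exponent $r>0$ is *attained* by $\hat m_n$ if, for some $\tau>0$ and every $p\in(0,1]$,
$$\sup_{m\in\mathcal M_\tau}P\{\mathrm{err}_p(\hat m_n,m)>n^{-r}\}\to0\quad\text{as }n\to\infty.$$

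We now define the algorithm. The distance between models is $\sup|F-\tilde F|+\sup|m-\tilde m|$. For $j\ge1$, there is a $2^{-j}$-net $\Theta_j\subset\Theta$ with $\log|\Theta_j|\le C2^{j/s}$, see [16]. Assign to each $\theta\in\Theta$ a point $\theta^{(j)}\in\Theta_j$ within $2^{-j}$ of it. For $\eta\le1$, an *$\eta$-tube* of a model $(F,m)$ is a sequence of intervals satisfying
$$J_{i+1}=F(J_i)+m(U_i)+[-\eta,\eta].$$
Started in $[-R,R]$, it stays there. It contains every trajectory that starts in it and belongs to a model at distance at most $\eta$.

For $\theta_1,\theta_2\in\Theta_j$, run both $2^{-j}$-tubes from $\{0\}$. If they are disjoint at time $i$, let $\bar x_i$ be the middle of the gap and $G_i$ its length, taken negative when the tube of $\theta_1$ is the upper one. Otherwise put $G_i=\bar x_i=0$. Let
$$V(\theta_1,\theta_2)=\sum_{i=1}^nG_i^2,\qquad S(\theta_1,\theta_2)=\sum_{i=1}^nG_i(Y_i-\bar x_i).$$
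Reject $\theta_1$ if some $\theta_2\in\Theta_j$ gives
$$V(\theta_1,\theta_2)\ge2^{j/s}\log^2n\quad\text{and}\quad S(\theta_1,\theta_2)>0. \tag{4}$$
A model $\theta$ *survives* if no $\theta^{(j)}$ with $j\le s\log_2n$ is rejected. The estimate $\hat m_n$ is the input nonlinearity of a surviving model, or is arbitrary if there is none. There are finitely many patterns of rejection, so the choice can be fixed in advance. Only $s$, $\gamma$ and $M$ are used.

Below, $c$ and $C$ are positive constants which may change from line to line, and $[x\pm\varrho]=[x-\varrho,x+\varrho]$.

## III. Convergence of the algorithm

*Theorem 1:* Let $Ee^{tZ_0}\le e^{\sigma^2t^2/2}$ for some $\sigma$ and all $t$. Then $\hat m_n$ attains every exponent
$$r<\frac{s}{1+\nu s}.$$

Since $\nu<1\le s$, the bound exceeds $1/2$. For $s=2$ it exceeds $2/3$, compared with $2/5$ in [1].

*Proof:* Let $\theta=(F,m)$ be the true model. The state lies in the tube of $\theta^{(j)}$, so
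$$S(\theta^{(j)},\theta_2)\le-\tfrac12V(\theta^{(j)},\theta_2)+\sum_iG_iZ_i.$$
Given the inputs, this is nonnegative with probability at most $\exp(-V/8\sigma^2)$. We sum over $j$ and $\theta_2$, and note that $S$ is antisymmetric. With probability tending to one, $\theta$ survives and every $\theta_2$ for which $V(\theta^{(j)},\theta_2)$ reaches the threshold in (4) is rejected.

Call $\tilde\theta=(\tilde F,\tilde m)$ *bad* if $\mathrm{err}_p(\tilde m,m)>n^{-r}$. It remains to show that, for one $j$, all bad models reach the threshold. Choose $\varepsilon>0$ with
$$r(\nu+1/s+2\varepsilon)<1-2\varepsilon. \tag{5}$$
Take the least $j$ for which $\eta=C_12^{-j}$ satisfies $\eta^{1-2\varepsilon}\le n^{-r}$, where $C_1$ is a large constant.

Divide time into blocks of length $\lceil C\log n\rceil$. In each block, restart the $2^{1-j}$-tubes of $\theta$ and $\tilde\theta$ from $[-R,R]$. They contain the tubes of $\theta^{(j)}$ and $\tilde\theta^{(j)}$, and are independent from block to block. We claim that, for bad $\tilde\theta$, they come to a distance at least $c$ within a block with probability at least $cp\,\eta^{\nu+2\varepsilon}$.

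If $\tilde\theta$ is far in the sense of Appendix B, this is Lemma 3. Otherwise, by Lemma 4, both tubes shrink to length $C2^{-j}$ with probability at least $c\eta^{\nu+\varepsilon}$. Let $x\in I$ and $\tilde x$ be the states of the two models at that moment, when started from zero at the beginning of the block. For large $C_1$, the tubes then stay inside the $\eta$-tubes of Lemma 5 with $v=F(x)$ and $\tilde v=\tilde F(\tilde x)$. By that lemma, they come to a distance $3\varrho/4$ with conditional probability at least $cp\,\eta^\varepsilon$. The claim follows.

The expected number of such blocks is at least $cpn\eta^{\nu+2\varepsilon}/\log n$. By (5), it exceeds $2^{j/s}$ by a positive power of $n$. In particular, $j\le s\log_2n$. For each point of $\Theta_j$ assigned to some bad model, fix one such model. Chernoff's bound, summed over $\Theta_j$, shows that all these points reach the threshold with probability tending to one. Then no bad model survives. All bounds are uniform over $\mathcal M_\tau$. ■

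## IV. Limits of accuracy

Although (1) has no process noise, the unknown fine structure of $m$ acts as one. This is the source of our lower bound.

*Theorem 2:* Let $Z_0$ have a density of bounded variation, and let
$$r>\frac{s}{1+\min(\nu,1/2)\,s}.$$
Then, for every $\tau>0$ and every estimate $\hat m_n$, even one which uses $F$,
$$\liminf_{n\to\infty}\sup_{m\in\mathcal M_\tau}P\{\mathrm{err}_{1/32}(\hat m_n,m)>n^{-r}\}\ge1/3.$$

*Proof:* We use Assouad's scheme [17]. We may assume that $r\le s$ and that $\tau$ is small. Take $0<q<\min(\nu,1/2)$ with $s/(1+qs)<r$. Put
$$k=\lceil n^{1/(1+qs)}\rceil,\qquad h=1/(2k),\qquad\delta=h^s/\log n,$$
so that $n^{-r}=o(\delta)$ and $nh\delta^q\to0$. Let $\varphi(v)=(v(1-v))^{s+1}$ on $[0,1]$ and $\varphi=0$ elsewhere. Let $b$ be uniform on $\{0,1\}^k$, and let the $\zeta_l$ be independent with the triangular density on $[-1,1]$. Define odd functions by setting, for $u\ge0$,
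$$m_b(u)=m_0(u)+\delta\sum_{l=1}^kb_l\,\varphi(u/h-l+1),$$
$$m(u)=m_b(u)+\frac{n^{-3s}}{\log n}\sum_{l=1}^{n^3}\zeta_l\,\varphi(n^3u-l+1). \tag{6}$$
The perturbations have Hölder norm $O(1/\log n)$, so $m\in\mathcal M_\tau$ for large $n$.

With probability $1-O(1/n)$, no two of the $|U_i|$ fall in the same cell of length $n^{-3}$. Up to $O(1/n)$ in total variation, the data given $b$ thus have the law $Q_b$ generated by
$$X_{i+1}=F(X_i)+m_b(U_i)+\kappa(U_i)\zeta_i .$$
Here a fresh $\zeta_i$ is drawn at each step, and $\kappa$ is the second term of (6) with all $\zeta_l=1$. For some constant $C_2$, we have $P\{|\kappa(U_0)|<n^{-C_2}\}\le C/n$.

Let $b$ and $b'$ differ in one coordinate. We show that
$$\|Q_b-Q_{b'}\|_{TV}\le C(h\log n+nh\delta^q)\to0. \tag{7}$$
Replace $m_b$ by $m_{b'}$ at one time $t$ after another. The replacement at time $t$ matters only if $|U_t|$ lies in the cell concerned, which has probability at most $Ch$. It then adds some $\Delta$, with $|\Delta|\le\delta$, to $X_{t+1}$. Let $L=\lceil C_3\log n\rceil$ with $C_3$ large. The times $t\le L$ contribute the first term of (7).

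For $t>L$, condition on all inputs and on all $\zeta_i$ except $\zeta_{t-L-1}$. Then $x=X_{t-L}$ has a triangular density $g$ with half-width $\kappa_*=|\kappa(U_{t-L-1})|$. Given $x$, let $N_x$ and $N'_x$ be the laws of the outputs before and after the replacement. Apply Lemma 6 to $X_{t-L},\dots,X_t$ on the set
$$\mathcal S=\{x:\ g(x)>0,\ 4M\delta B\le1,\ A_0\ge2/\kappa_*\}.$$
It gives an injective map $x\mapsto x'$ with derivative $D$, where $|D-1|\le4M\delta B$ and $|x'-x|\le\delta\kappa_*$. The trajectory from $x'$, with $\Delta$ added, coincides with the trajectory from $x$ from time $t+1$ on. The noise density has bounded variation, so
$$\|N_x-N'_{x'}\|_{TV}\le C\sum_i\delta/A_i\le C\delta B .$$
A change of variables gives $\int g(x)N'_x\,dx\ge\int_{\mathcal S}g(x')D\,N'_{x'}\,dx$. The distance between the two conditional laws is therefore at most
$$\int_{\mathcal S^c}g+\int_{\mathcal S}\big(g(x)-g(x')D\big)^+dx+C\int_{\mathcal S}\delta B\,g .$$
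Since $g$ has Lipschitz constant $\kappa_*^{-2}$ and $D\le2$, the middle term is at most $4\delta+4M\int_{\mathcal S}\delta B\,g$.

The quantities $B$, $A_0$ and $\kappa_*$ are independent of $U_t$. Time $t$ hence contributes at most
$$Ch\big(\delta+E\min(1,\delta B)+P\{A_0<2/\kappa_*\}\big).$$
Given all $\zeta_i$, the nonlinearity at each step belongs to $\mathcal M_\tau$, so Lemma 2(a) applies. Each state after $X_0$ has a bounded density and $2q<1$. Thus $Ea_i^{-2q}\le C$ by (2), and
$$EB^q\le\sum_{i=0}^LE\,a_i^{-2q}(a_{i+1}\cdots a_L)^{-q}\le C\sum_{i=0}^L\rho^{L-i}\le C.$$
It follows that $E\min(1,\delta B)\le C\delta^q$. Also,
$$P\{A_0<2/\kappa_*\}\le C/n+Cn^{qC_2}\rho^L\le C/n\le C\delta^q$$
for large $C_3$. This proves (7). Consequently, any estimate of $b$ misses an expected fraction of at least $1/2-o(1)$ of the coordinates.

Let $\hat b$ be the first vector with $\mathrm{err}_{1/32}(\hat m_n,m_{\hat b})\le2n^{-r}$, or arbitrary if there is none. Suppose that $\mathrm{err}_{1/32}(\hat m_n,m)\le n^{-r}$, so that $b$ itself qualifies. Outside a set of measure $1/16$, the functions $m_b$ and $m_{\hat b}$ are then within $3n^{-r}$ of $\alpha\hat m_n$ and $\alpha'\hat m_n$, for some $\alpha,\alpha'$. Both equal $m_0\ge1/(2M)$ on $[1/2,1]$, whence $\alpha'/\alpha=1+O(n^{-r})$. So $|m_b-m_{\hat b}|=o(\delta)$ outside that set.

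A wrong coordinate gives a difference of at least $c\delta$ on a length $h/2$. At most a quarter of the coordinates are therefore wrong. If $P$ is the probability that our supposition fails, then $1/2-o(1)\le1/4+3P/4$, which completes the proof. ■

For $\nu\le1/2$ and, e.g., Gaussian noise of any positive variance, the optimal exponent is thus exactly $s/(1+\nu s)$. The next result shows that the number $1/2$ in Theorem 2 cannot be raised.

*Theorem 3:* For every $r<s/(1+s/2)$ there is $\sigma>0$ with the following property. If $EZ_0=0$ and $|Z_0|\le\sigma$, then $r$ is attained by an estimate which uses the input and noise distributions but not $F$.

*Proof:* Call the set of models with a given $\theta^{(j)}$ a *cell*. Add the following rule to the algorithm. If two cells of level $j$ admit a test whose error probability is at most $\exp(-2^{j/s}\log n)$ under every model in either, run one such test and reject the loser. With probability tending to one, the true cells win all these tests.

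Choose $\varepsilon$, $j$ and $\eta$ as in the proof of Theorem 1, with $1/2$ in place of $\nu$. We take $C_1\ge4$, so cells have diameter at most $\eta/2$. Far models are rejected as before. It suffices to construct a test between the cell of $\theta$ and that of a near bad model $\tilde\theta$.

By Lemma 1, (2) and oddness, $F$ has a nondegenerate local maximum $z$ inside $I$. Take $\varrho$ and then $\tau_1$ in Lemma 5 so small that the maximum of $\tilde F$ on $[z\pm\varrho]$ is reached at some $\tilde z\in[z\pm\varrho/4]$. Put $v=F(z)$, $\tilde v=\tilde F(\tilde z)$ and $\sigma=\varrho/8$.

Some values $w_1,\dots,w_l\in O_1$ steer the state from $0$ to $z$. Consider a reset (see the Appendix), then inputs close to $m^{-1}(w_1),\dots,m^{-1}(w_{l-1})$, and then one free input. For small $\varrho$ and $\tau_1$, this shows that under any model in either cell, and given any past, the state a fixed number of steps later has density at least $c$ on $[z\pm\varrho]$. Relabel that moment as time $0$.

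On the event of Lemma 5, let $\varsigma_i=\prod_{l=1}^{i-1}\operatorname{sign}F'(x_l)$. Split the event according to the sign of $\varsigma_T(x_T-\tilde x_T)$. One part, $\mathcal A$, has probability at least $cp\,\eta^\varepsilon$. Suppose that the sign is positive on it, and let
$$\mathcal E=\mathcal A\cap\{|Y_0-z|\le\varrho/2\}\cap\{|Y_i-x_i|\le\varrho/4\text{ for }1\le i\le T\}.$$
Under a model in the cell of $\theta$, the inequality $|X_0-z|\le\sqrt{\eta/M}$ gives $X_i\in J_i$ for $i\ge1$. Together with $\mathcal A$, it implies $\mathcal E$. Hence $\mathcal E$ has conditional probability at least $cp\,\eta^{1/2+\varepsilon}$.

Under a model in the cell of $\tilde\theta$, the event $\mathcal E$ is impossible. Indeed, it gives $X_0\in[z\pm\varrho]$, so $X_1\le\max\tilde J_1$. For $i<T$, both $X_i$ and $\tilde J_i$ lie in $[x_i\pm2\varrho]$, where $\tilde F$ is monotone. By induction, $\varsigma_iX_i\le\max(\varsigma_i\tilde J_i)$ for $i\le T$. Therefore $\varsigma_TX_T<\varsigma_Tx_T-7\varrho/8$, contrary to $|Y_T-x_T|\le\varrho/4$.

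If the sign is negative on $\mathcal A$, replace $x_i$ by $\tilde x_i$ in $\mathcal E$. The same argument applies with the two cells exchanged and with $\tilde z$ as the centre of the interval of radius $\sqrt{\eta/M}$.

The test asks whether $\mathcal E$ occurs in any of the consecutive blocks of length $\lceil C\log n\rceil$. Its error probability is at most $\exp(-cpn\eta^{1/2+\varepsilon}/\log n)$, which is small enough by the choice of $\varepsilon$. ■

## V. Example

Let the input be uniform on $[-1,1]$, let $m_0(u)=u$, and let
$$a(x)=A\,\frac{\sin\pi x}{\pi x}\cos(j\pi x),$$
with $0<A<1$ and a positive integer $j$. Then $a$ is even and $|a|\le A$, as required in [1]. The model belongs to $\Theta$ for $\gamma=A$ and large $M$. Since $F$ has period 2, the variables $F'(X_i)$, $i\ge1$, are i.i.d., and
$$\Lambda(q)=\log\Big(\tfrac12\int_{-1}^1|F'(x)|^{-q}dx\Big).$$
With $t=\pi x$, we have
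$$F'(x)=\tfrac A2\big[(j+1)\cos(j+1)t-(j-1)\cos(j-1)t\big].$$
This trigonometric polynomial alternates in sign at the points $l\pi/(j+1)$. All its zeros are thus real and simple, which gives (2). Jensen's formula yields $\lambda=\log(A(j+1)/4)$. For $j=4$, the system is chaotic when $0.8<A<1$. As $A\downarrow0.8$, we get $\nu\to0$, and the optimal exponent tends to $s$.

Every $\nu\in(0,1)$ occurs in this family. To see this, write
$$F'/A=(\cos^2t+j^2\sin^2t)^{1/2}\cos\phi(t),\qquad\phi'\ge j.$$
Divide $[0,\pi/2]$ into pieces of length at most $\pi/j$, all but the last of full length. On the $l$th piece, the first factor is at least $l$ and $\int|\cos\phi|^{-q}dt\le C/j$. By symmetry, $\int_{-1}^1|F'/A|^{-q}dx=O(j^{-q})$ for fixed $q\in(0,1)$. For large $j$, the equation $\Lambda(q)=0$ therefore has a solution $A<1$, and strict convexity of the exponential gives $\lambda>0$ there.

## VI. Final Remarks

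When $F$ is unknown, the scale factor in the error cannot be dropped. The system with nonlinearities $\alpha F(x/\alpha)$ and $\alpha m(u)$ has the state $\alpha X_i$. Under Gaussian noise, the Kullback–Leibler divergence of its data from those of (1) is $O(n(\alpha-1)^2)$. The scale is thus limited by the parametric rate, and the shape of $m$ is learned faster than this single number.

For $\nu>1/2$ and a fixed noise level, we have only placed the optimal exponent between $s/(1+\nu s)$ and $s/(1+s/2)$. We have not treated higher order systems or the uniform error. The algorithm searches nets of exponential size and is not meant for computation.

## Appendix

For $m\in\mathcal M_\tau$, the density of $m(U_i)$ lies between $M^{-2}$ and $M^2$ on $[-\omega,\omega]$, and $I$ is invariant. Every model has $|F(x)|\le\gamma|x|$ and $|m(u)|\le M|u|$. A run of small inputs, of fixed length and fixed positive probability, therefore brings all trajectories, and all $\eta$-tubes with small $\eta$, into any prescribed neighbourhood of zero. We call such a run a *reset*.

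### A. Gain

*Lemma 1:* The limit in (3) exists. When it is positive, $F$ has a critical point inside $I$, and there is $\nu\in(0,1)$ such that $\Lambda<0$ on $(0,\nu)$ and $\Lambda>0$ on $(\nu,1)$.

*Proof:* Let $I'$ be a nondegenerate compact interval inside $I$, so that $I'\subset O_j$ for some $j$. Let $K_j(x,y)$ be the $j$-step iterate of the kernel $M^{-2}\mathbf 1\{y-F(x)\in O_1\}$. It is a lower bound for the $j$-step transition density. It is lower semicontinuous and positive on $\{0\}\times I'$, hence bounded below near that set. Adding a reset, we find $N_0$ such that
$$P_x\{X_{N_0}\in dy\}\ge c\,\mathbf 1_{I'}(y)\,dy\quad\text{for all }x\in I. \tag{8}$$

By (2), $\int_I|F'|^{-q}<\infty$ for $q<1$. So $\Gamma_N(q)$ is finite and submultiplicative, and $\Lambda=\inf_NN^{-1}\log\Gamma_N$ is finite and convex on $[0,1)$, with $\Lambda(0)=0$. The function $E_x\log|F'(X_1)|$ is bounded. By Doeblin's condition (8), $E_x\log|F'(X_i)|$ converges uniformly in $x$, and the limit is $\lambda$.

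Let $\lambda>0$. For some $N$, we have $E_x\log\Pi_N\ge1$ for all $x$. Since $\Gamma_N(1/2)<\infty$, Taylor's formula gives $\Gamma_N(q)\le1-q+Cq^2$ for small $q>0$. Hence $\Lambda(q)<0$ for such $q$.

Suppose that $F'$ has no zero inside $I$. For fixed later inputs, $X_1\mapsto X_{N+1}$ is then a monotone map of $I$ into $I$, whose derivative has modulus $\Pi_N$. Thus $E\Pi_N\le M^2|I|$, and $\lambda\le0$, a contradiction.

Finally, apply (8) to an interval $I'$ around a critical point. It gives
$$\inf_xE_x\Pi_{N_0}^{-q}\ge c\int_{I'}|F'|^{-q}\to\infty\quad\text{as }q\uparrow1.$$
So $\Lambda(q)>0$ near $1$, and convexity completes the proof. ■

*Lemma 2:* Let the nonlinearity at step $i$ be any $m_i\in\mathcal M_\tau$ chosen in advance. The following bounds hold for all $x\in I$ if $\tau$ is small enough, depending on $q$.

(a) For $0<q<\nu$, there are $C$ and $\rho<1$ such that $E_x\Pi_N^{-q}\le C\rho^N$ for all $N$.

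(b) For $q>\nu$, there are $N$ and $K\ge4$ such that $P_x\{\Pi_N\le1/K\}\ge(K/2)^{-q}$.

*Proof:* For fixed $N$ and fixed inputs, replacing $m_0$ by the $m_i$ changes $\Pi_N$ by at most $C_N\tau$.

(a) Take $N$ with $\Gamma_N(q)\le1/4$. For $q<q'<1$, the moments $E_x\Pi_N^{-q'}$ are uniformly bounded. By uniform integrability, $E_x\Pi_N^{-q}\le1/2$ for small $\tau$. Now use the Markov property.

(b) Take $\nu<q'<\min(q,1)$, and choose $I'$ with $M^2\int_{I\setminus I'}|F'|^{-q'}\le1/(2M)$. Let $H_N=1/\Pi_N$ for the system $(F,m_0)$ with $X_1$ uniform on $I'$. Conditioning on $X_1$, we get
$$\Gamma_{N+1}(q')\le C\,EH_{N+1}^{q'}+\Gamma_N(q')/(2M).$$
As $\Gamma_N\le M\Gamma_{N+1}$ and $\Lambda(q')>0$, it follows that $EH_N^{q'}\to\infty$. Since $q>q'$, the numbers $t^qP\{H_N\ge t\}$ are unbounded over all $N$ and $t\ge8M^{N_0}$. By (8),
$$P_x\{\Pi_{N_0+N-1}\le M^{N_0}/t\}\ge c\,P\{H_N\ge t\}.$$
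For suitable $N$ and $t$, put $K=t/(2M^{N_0})$. This gives (b) for $m_0$, with $1/(2K)$ inside the probability. The factor 2 absorbs the perturbation. ■

### B. Tubes

Here $\theta=(F,m)$ with $m\in\mathcal M_\tau$, and $\tilde\theta=(\tilde F,\tilde m)\in\Theta$. Call $\tilde\theta$ *near* if $|\tilde F-F|\le\tau_1$ on $I$ and $|\tilde m-m|\le\tau_1$, and *far* otherwise. The derivatives are $M$-Lipschitz. Hence, for near models and small $\tau_1$,
$$|\tilde F'(y)-F'(x)|\le C\sqrt{\tau_1}+M|y-x|,\qquad x\in I,\ |y|\le R, \tag{9}$$
and the same holds with $F'(y)$ on the left. Constants do not depend on $m$, $\tilde\theta$, $p$ or $\eta$, and $\eta$ is sufficiently small.

*Lemma 3:* Let $\tau_1>0$ and let $\tilde\theta$ be far. With probability at least $c$, the $\eta$-tubes of $\theta$ and $\tilde\theta$ started from $[-R,R]$ come to a distance $c$ within $C$ steps.

*Proof:* Start both models at zero. If $|\tilde m(u)-m(u)|>\tau_1$, the input $u$ separates them. Otherwise $|\tilde F(x)-F(x)|>\tau_1/2$ for some $x\in O_j$, where $j$ does not depend on $\tilde\theta$. Steer $\theta$ to $x$ in $j$ steps. Either the states then differ by $\tau_1/(4M)$, or they differ by $\tau_1/4$ after one more zero input. All maps are $M$-Lipschitz. Half of the distance therefore remains between the tubes if these inputs are slightly perturbed and preceded by a reset. ■

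*Lemma 4:* Let $q>\nu$, let $\tau$ and $\tau_1$ be small, and let $\tilde\theta$ be near. At a nonrandom time not exceeding $C\log(1/\eta)$, the $\eta$-tubes of $\theta$ and $\tilde\theta$ started from $[-R,R]$ both have length at most $C\eta$ with probability at least $c\eta^q$.

*Proof:* Let $x_i$ be the trajectory of $\theta$ from zero. Let $r_i$ be the largest distance from $x_i$ to a point of either tube, and $l_i$ the larger of the two lengths. With $a_i=|F'(x_i)|+C\sqrt{\tau_1}+Mr_i$, (9) gives
$$r_{i+1}\le a_ir_i+2\tau_1+\eta,\qquad l_{i+1}\le a_il_i+2\eta.$$
Take $N$ and $K$ from Lemma 2(b). Let $r_*$ be small and $2\tau_1+\eta\le r_*^2$. After a reset we have $r_i\le r_*$, whatever the last input.

Consider $N$ steps which start with $r_i\le r_*$ and over which the product of the $|F'(x_i)|$ is at most $1/K$. During them $r_i\le C_Nr_*$, so the product of the $a_i$ is at most $2/K$. At the end, the distance is at most $2r_*/K+C_Nr_*^2\le r_*$, and the length is at most $2/K$ times its initial value plus $C_N\eta$.

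Now take $k=\lceil\log(1/\eta)/\log(K/2)\rceil$ such stretches in a row. They leave a length at most $C\eta$, and have probability at least $(K/2)^{-qk}\ge c\eta^q$. ■

*Lemma 5:* Let $0<\varepsilon<1/2$ and $0<p\le1$. Let $\tau$, $\varrho$, and then $\tau_1$ be sufficiently small, independently of $p$. Let $\tilde\theta$ be near, with $\mathrm{err}_p(\tilde m,m)>\eta^{1-2\varepsilon}$, and let $v\in F(I)$, $|\tilde v|\le\gamma R$. Consider the trajectories $x_i$, $\tilde x_i$ of $\theta$, $\tilde\theta$ with
$$x_1=v+m(U_0),\qquad\tilde x_1=\tilde v+\tilde m(U_0),$$
and the $\eta$-tubes $J_i$, $\tilde J_i$ started from $[x_1\pm\eta]$, $[\tilde x_1\pm\eta]$. Let $T$ be the first $i\ge1$ with $|\tilde x_i-x_i|>\varrho$. With probability at least $cp\,\eta^\varepsilon$, all of the following hold:

1. $T\le C\log(1/\eta)$;
2. $J_i$ and $\tilde J_i$ have length at most $\varrho/8$ for $i\le T$;
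3. for $1\le i<T$, the functions $F'$ and $\tilde F'$ have one and the same sign throughout $[x_i\pm2\varrho]$.

*Proof:* By (2), there are $\beta>0$ and $0<e_0\le\omega$, independent of $v$, with the following property. The interval $[v\pm\omega]$ contains a subinterval on which $|F'|\ge\beta$ and which $F$ maps onto an interval $\Xi$ of length $2e_0$. We restrict $x_1$ to this subinterval and put
$$\xi=F(x_1),\qquad w=m(U_1),\qquad\mu=\tilde m\circ m^{-1}.$$
Then $(\xi,w)$ has density at least $M^{-5}$ on $\Xi\times[-\omega,\omega]$. Moreover, $\tilde F(\tilde x_1)=g(\xi)$ for a continuous function $g$, and
$$x_2=\xi+w,\qquad\tilde x_2=g(\xi)+\mu(w).$$
The tubes at time 2 lie within $3M\eta$ of these points.

*Step 1: expanding inputs.* Let $K=2^{1/\varepsilon}$. Call a stretch of $N$ steps of $\theta$ expanding if its gain is at least $K$ and $|F'|\ge\beta$ at each of its states. By Lemma 2(a), we can take $N$ large and then decrease $\beta$ so that such a stretch follows any state in $I$ with probability at least $1/2$.

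Call $y\in I$ *regular* if $|F'(y)|\ge\beta$. Decreasing $\beta$ again, we make the measure of irregular points at most $e_0/8$. Let $k=\lceil\log(1/\eta)/\log K\rceil$. For regular $y$, let $\mathcal G(y)$ be the event that $k$ expanding stretches follow $y_0=y$. Then $P(\mathcal G(y))\ge2^{-k}\ge\eta^\varepsilon/2$.

Say that a pair $(y,\tilde y)$ *splits* if its two trajectories come to a distance greater than $\varrho$ by time $kN+1$, and the tubes started from $[y\pm3M\eta]$ and $[\tilde y\pm3M\eta]$ have length at most $\varrho/8$ up to and including the first such moment. Put $\delta=\eta^{1-\varepsilon}$. We claim that
$$|\tilde y-\tilde y'|>\delta\ \Longrightarrow\ (y,\tilde y)\text{ or }(y,\tilde y')\text{ splits at every point of }\mathcal G(y). \tag{10}$$

Let $P_i=\prod_{l<i}|F'(y_l)|$. On $\mathcal G(y)$, we have $\sum_{i\le kN+1}1/P_i\le C$ and $P_{kN+1}\ge\beta/\eta$. Put $\chi=\varepsilon\log K/(4N)$, so that $e^{\chi(kN+1)}\le C\eta^{-\varepsilon/4}$. By (9), we can choose $\varrho$ and $\tau_1$ so that, for every regular $x$, the ratios $F'/F'(x)$ and $\tilde F'/F'(x)$ lie between $e^{-\chi}$ and $e^\chi$ on $[x\pm2\varrho]$.

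Consider the times $i\le kN+1$ up to and including the first at which $\tilde y_i$ or $\tilde y'_i$ leaves $[y_i\pm\varrho]$. Let $l_i$ be the largest length of the three tubes. By induction,
$$l_i\le C\eta^{1-\varepsilon/4}P_i,\qquad|\tilde y_i-\tilde y_i'|\ge c\,\eta^{1-3\varepsilon/4}P_i.$$
Indeed, since $|\tilde y_i-\tilde y_i'|\le2R$, these bounds give $l_i\le C\eta^{\varepsilon/2}\le\varrho/8$. This keeps the tubes in $[y_i\pm2\varrho]$ before the exit and lets the induction continue. The second bound is impossible for $i=kN+1$, so the exit occurs earlier. This proves (10).

Let $\mathcal B$ be the set of those $(\xi,w)$ for which $\xi+w$ is regular and $(\xi+w,\,g(\xi)+\mu(w))$ splits with probability at least $1/2$ given $\mathcal G(\xi+w)$. Properties 1–3 hold with probability at least $c|\mathcal B|\eta^\varepsilon$. It remains to prove that $|\mathcal B|\ge c_1p$ for a small constant $c_1$.

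*Step 2: linearity.* Suppose that $|\mathcal B|<c_1p$. The argument combines the majority vote of [18] with stability of the additive equation in the sense of [19].

Let $\mathcal N$ be the set of $w$ whose section of $\mathcal B$ has measure above $e_0/8$. Then $|\mathcal N|\le8c_1p/e_0\le e_0/4$. For $0\le e\le e_0$, let $\phi(e)$ be a median of $g(\xi+e)-g(\xi)$ for $\xi$ uniform on the left half of $\Xi$.

Let $w$ and $w+e$ lie in $[-\omega,\omega]\setminus\mathcal N$. For at least $5/8$ of these $\xi$, the point $\xi+w+e$ is regular and neither $(\xi+e,w)$ nor $(\xi,w+e)$ is in $\mathcal B$. By (10), $|g(\xi+e)+\mu(w)-g(\xi)-\mu(w+e)|\le\delta$ for such $\xi$. Therefore
$$|\mu(w+e)-\mu(w)-\phi(e)|\le\delta. \tag{11}$$
For $e,e'\ge0$ with $e+e'\le e_0$, we can find $w$ such that $w$, $w+e$ and $w+e+e'$ all lie in $[-\omega,\omega]\setminus\mathcal N$. Thus $|\phi(e+e')-\phi(e)-\phi(e')|\le3\delta$.

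Put $\alpha=\phi(e_0)/e_0$ and $\psi(e)=\phi(e)-\alpha e$, and let $\Psi=\sup|\psi|<\infty$. For $e\le e_0/2$, doubling gives $|\psi(e)|\le(\Psi+3\delta)/2$. For larger $e$, we have $|\psi(e)|\le|\psi(e_0-e)|+3\delta$. Hence $\Psi\le9\delta$.

Any two points outside $\mathcal N$ are joined by a bounded number of steps of length at most $e_0$ through points outside $\mathcal N$. By (11), $\mu(w)-\alpha w$ varies by at most $C\delta$ outside $\mathcal N$. This function is odd, so
$$|\mu(w)-\alpha w|\le C\delta\quad\text{outside }\mathcal N\cup(-\mathcal N).$$
Since $\mu(w)\ge w/M^2$ for $w>0$, we get $\alpha\ge1/(2M^2)$. Then $|\tilde m/\alpha-m|\le C\delta\le\eta^{1-2\varepsilon}$ outside a set of measure at most $2M|\mathcal N|\le p$. This contradicts the assumption. ■

### C. Shadowing

*Lemma 6:* Fix $w_0,\dots,w_{L-1}$, and let $x_{i+1}=F(x_i)+w_i$ with $x_0,\dots,x_L\in I$. Put
$$a_i=|F'(x_i)|,\qquad A_i=a_ia_{i+1}\cdots a_L,\qquad B=\sum_{i=0}^L\frac1{a_iA_i}.$$
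If $|\Delta|\le\delta$ and $4M\delta B\le1$, there is a trajectory $x_i'$ with the same $w_i$ such that
$$F(x_L')+\Delta=F(x_L),\qquad|x_i'-x_i|\le2\delta/A_i .$$
The map $x_0\mapsto x_0'$ is injective. It is a restriction of a function that is $C^1$ on an open set, and its derivative $D$ satisfies $|D-1|\le4M\delta B$.

*Proof:* On $[x_i\pm2\delta/A_i]$, the ratio $F'/F'(x_i)$ differs from $1$ by at most $t_i=2M\delta/(a_iA_i)$. Here $\sum t_i=2M\delta B\le1/2$, so $\prod(1-t_i)\ge1/2$. Inverting $F$ on these intervals for $i=L,\dots,0$, we obtain points with
$$|x_i'-x_i|\le\frac{\delta}{A_i\prod_{l\ge i}(1-t_l)}\le\frac{2\delta}{A_i}.$$
Let $\Phi(x_0)=F(x_L)$. Its derivative has no zero between $x_0$ and $x_0'$. On each component of $\{\Phi'\ne0\}$, the map is therefore given by $x_0'=\Phi^{-1}(\Phi(x_0)-\Delta)$ and takes values in the same component. So it is injective, and $D=\prod_iF'(x_i)/F'(x_i')$ satisfies $|D-1|\le2\sum t_i$. ■
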